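# Lowering the Noise in Gaussian Smoothed Sliced Wasserstein Distances: Optimal Hölder Exponents and Deconvolution Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian smoothed sliced Wasserstein distance decreases when the noise level is raised from $\sigma_1$ to $\sigma_2$. Known reverse inequalities have an additive error, which persists however close the two distributions are. We remove this error: the distance at level $\sigma_1$ is controlled by a power of the distance at level $\sigma_2$, with a dimension-free constant. We identify the optimal power, for all Wasserstein orders and all $0<\sigma_1<\sigma_2$, as the value of a planar obstacle problem, and we construct matching examples in every dimension. For order $p>1$ it is strictly smaller than the exponent $\tau=\sigma_1^2/\sigma_2^2$ of the backward heat equation. For $p=2$ it equals $\frac{2\pi}{\pi+4}\tau+O(\tau^3)$. We then find the minimax exponent for estimating a distribution at level $\sigma_1$ from samples privatized at level $\sigma_2$. When $p>1$, some additional noise costs nothing in this exponent.

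## 1 Introduction

Adding Gaussian noise to random projections turns the sliced Wasserstein distance into a tool for comparing sensitive datasets [3]. The noise level is then set by the privacy requirement, although the user may care about a finer resolution. It therefore matters what a small distance at a high noise level $\sigma_2$ guarantees at a lower level $\sigma_1$.

Rakotomamonjy, Alaya, Berar and Gasso address this in [1, Proposition 4] and again in [2]. They bound the $p$-th power of the distance at level $\sigma_1$ by $2^{p-1}$ times its value at level $\sigma_2$, plus a remainder depending on $\sigma_2^2-\sigma_1^2$. The stability lemmas for unsliced distances are also additive [4, 5]. None of these bounds tends to zero with the distance at level $\sigma_2$. Finer results concern a fixed pair of distributions as $\sigma\to\infty$ [6] or $\sigma\to0$ [7]. Jung and Gao [8] obtain sharp comparisons between total variation and Hellinger distance, at a single noise level and under compact support.

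Linear theory suggests an answer. Logarithmic convexity for the backward heat equation gives Hölder stability with exponent $\tau=\sigma_1^2/\sigma_2^2$ [9, 10]. The corresponding $L^2$ deconvolution rate from $N$ samples is $N^{-\tau/2}$ up to logarithms [12], while unsmoothed Wasserstein deconvolution has only a logarithmic rate [11].

We show that $\tau$ is the correct exponent only for $p=1$. For $p>1$, transport is expensive where the density is small, an effect that also governs the sample complexity of smoothed distances [13]. Combined with oscillation, this effect lowers the exponent. We determine the resulting exponent, allowing different Wasserstein orders at the two levels, and deduce the minimax deconvolution exponent. The upper bound uses complex time, as in [10]. The examples come from approximating subharmonic functions by logarithms of holomorphic ones, an idea due to Demailly [14].

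Section 2 fixes notation. Section 3.1 treats the dependence on the noise level and Section 3.2 the statistical consequences. Section 4 gives numerical values and Section 5 lists limitations. The longer proofs are in the appendix.

## 2 Preliminaries

**Notations.** Let $\mathcal P_p(\mathbb R^d)$ be the set of probability measures with finite $p$-th moment. Let $u_d$ be the uniform law on $\mathbb S^{d-1}$, and $\mathcal R_{\mathbf u}\mu$ the law of $\mathbf u^\top X$ for $X\sim\mu$. The centered Gaussian law with covariance $\sigma^2I$ is $\mathcal N_\sigma$. Throughout,
$$p,q\in[1,\infty),\qquad \kappa_p=1-1/p,\qquad \tau=\sigma_1^2/\sigma_2^2\in(0,1).$$
For fixed $0<a<2$ and $K>0$, we write $\mathcal C$ for the class of laws with $\int\exp((\|x\|/K)^a)\,d\mu\le2$.

Let $\mathbb H=\{z\in\mathbb C:\Re z>0\}$ and $\varphi_z(x)=(2\pi z)^{-1/2}e^{-x^2/2z}$ for $z\in\mathbb H$. For a measure or function $g$ on $\mathbb R$, put $g_z=g*\varphi_z$, so that this subscript is a variance.

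**Gaussian Smoothed Sliced Wasserstein Distance.** We use the distance of [1, 3].

**Definition 1.** For $\mu,\nu\in\mathcal P_p(\mathbb R^d)$,
$$G_\sigma SW_p(\mu,\nu)=\Big(\int W_p^p(\mathcal R_{\mathbf u}\mu*\mathcal N_\sigma,\mathcal R_{\mathbf u}\nu*\mathcal N_\sigma)\,du_d(\mathbf u)\Big)^{1/p}.$$

This is a metric, and it is non-increasing in $\sigma$.

**Critical Exponent.** For $b\ge0$, $r>0$ and $j\in\{0,1\}$, set
$$\psi_0(r)=b\min(r,1/\tau),\qquad \psi_1(r)=1+b\frac{\kappa_qr}{\kappa_q+r},\qquad r_j(z)=\Re\frac1{z-j}.$$

**Definition 2.** A pair $(b,H)$ is *admissible* if $b\ge0$, $H$ is superharmonic on $\mathbb H$, and
$$H(z)\ge\psi_j(r_j(z))\quad\text{whenever }\Re z>j,\qquad j=0,1.$$
Its *cost* is $J=H(\tau)-\kappa_pb/\tau$. The critical exponent $\vartheta_{p,q}(\tau)$ is the infimum of the costs.

To interpret this, let $F$ be the difference of two distribution functions, and suppose the distance at variance $1$ is $e^{-n}$. Then $e^{-nH(z)}$ models $|F_z(0)|$, and $b$ describes a gap in the data of half-width $\sqrt{2nb}$. Since $H(\tau)\ge b/\tau$, every admissible pair satisfies
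$$J\ge H(\tau)/p\ge b/(p\tau).\tag{1}$$

## 3 Theoretical Properties

The classical facts labelled (P1)–(P5) are stated in Appendix A.

### 3.1 Noise-level dependencies

We begin with elementary bounds.

**Proposition 1.** One has $\tau/p\le\vartheta_{p,q}(\tau)\le\min(\tau,q/p)$. In particular, $\vartheta_{1,q}(\tau)=\tau$.

*Proof.* The pairs $(0,\min(\Re z,1))$ and $(q\tau,q)$ are admissible, with costs $\tau$ and $q/p$. For any admissible pair, (P3) gives $H(\tau)\ge\tau$, and (1) concludes. ∎

The next two theorems show that $\vartheta_{p,q}(\tau)$ is the optimal Hölder exponent between the two noise levels.

**Theorem 1.** Let $0<\theta<\vartheta_{p,q}(\tau)$ and write $\delta=G_{\sigma_2}SW_q(\mu,\nu)$. If $p\le q$, then for every $d$ and all $\mu,\nu\in\mathcal P_q(\mathbb R^d)$,
$$G_{\sigma_1}SW_p(\mu,\nu)\le C\big(\sigma_2^{1-\theta}\delta^\theta+\delta\big),$$
where $C$ depends only on $p,q,\tau,\theta$. If $p>q$, the same holds for $\mu,\nu\in\mathcal C$, with $C$ depending also on $a$ and $K/\sigma_2$.

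**Theorem 2.** Let $\theta>\vartheta_{p,q}(\tau)$ and $d\ge1$. For every large real $n$ there are $\mu,\nu\in\mathcal C$ with
$$G_{\sigma_2}SW_q(\mu,\nu)\le e^{-n+o(n)},\qquad G_{\sigma_1}SW_p(\mu,\nu)\ge e^{-\theta n}.$$
When $q=2$, they also satisfy $\chi^2(\mu*\mathcal N_{\sigma_2}\|\nu*\mathcal N_{\sigma_2})\le e^{-2n+o(n)}$.

For $p=q$, Theorem 1 needs no assumption beyond those that define the distance. By Theorem 2, its exponent cannot be improved even under exponential moment bounds and with constants depending on $d$.

**Remark 1.** The remainder printed in [1, Proposition 4] is a multiple of $(\sigma_2^2-\sigma_1^2)^{2p}$. Shrinking the data and both noise levels by a common factor would then give $G_{\sigma_1}SW_p^p\le2^{p-1}G_{\sigma_2}SW_p^p$, which Theorem 2 excludes. The power should be $p/2$, consistently with [5].

We now evaluate the exponent.

**Theorem 3.** Let $\displaystyle\gamma_p=\frac1p+\frac2\pi\cot\frac{\pi}{2p}$. For all $p,q$ and $\tau\in(0,1)$,
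$$\frac{\gamma_p}{\tau}-\kappa_q\,p\tau\ \le\ \frac1{\vartheta_{p,q}(\tau)}\ \le\ \frac{\gamma_p}{\tau}+p\tau .$$
Moreover, if $p>1$ and $q\le p$, then $\vartheta_{p,q}(\tau)<\tau$ for every $\tau\in(0,1)$.

Hence $\vartheta_{p,q}(\tau)=\tau/\gamma_p+O(\tau^3)$, with a leading constant that does not depend on $q$. We have $\gamma_1=1$, $\gamma_2=\frac{\pi+4}{2\pi}$, and $\gamma_p\sim4p/\pi^2$ as $p\to\infty$.

### 3.2 Statistical properties

Suppose that i.i.d. samples $X_1,\dots,X_N\sim\mu$ are released as $Y_i=X_i+\sigma_2Z_i$, with independent standard Gaussian vectors $Z_i$. Every projection then carries noise of level $\sigma_2$. The best possible accuracy at the finer level $\sigma_1$ is
$$\mathfrak R_N=\inf_{\hat\mu}\ \sup_{\mu\in\mathcal C}\ \mathbf E\,G_{\sigma_1}SW_p(\hat\mu,\mu),$$
where $\hat\mu$ ranges over estimators based on $Y_1,\dots,Y_N$.

**Theorem 4.** For every $d\ge1$,
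$$\mathfrak R_N=N^{-\frac12\min\{1/p,\ \vartheta_{p,2}(\tau)\}+o(1)},$$
and the upper bound is uniform in $d$. The lower bound $N^{-1/(2p)-o(1)}$ holds even if the $X_i$ are observed.

The rate $N^{-1/(2p)}$ is the one obtained from clean samples in [1]. Privatization thus leaves the exponent unchanged exactly when $\vartheta_{p,2}(\tau)\ge1/p$. This never happens for $p=1$, but it does for every larger order.

**Proposition 2.** If $p>1$, then $\vartheta_{p,2}(\tau)\ge1/p$ for all $\tau$ close enough to $1$. For $p\ge5/4$ it suffices that $\tau\ge6/7$.

*Proof.* Let $h(z)=\log\big|\frac{3+2z}{3-2z}\big|/\log5$. The set $\{h>1\}$ is the disc with diameter $[1,9/4]$. There $r_1\ge4/5$, so an admissible $H$ is at least $1+4b/13$. By (P3),
$$J\ge(1+4b/13)\,h(\tau)-\kappa_pb/\tau .$$
If $b\ge\tau$, then $J\ge1/p$ by (1). On $0\le b\le\tau$ the displayed bound is affine in $b$. It is at least $1/p$ at both endpoints when $h(\tau)\ge\max\{1/p,\,13/(13+4\tau)\}$. It remains to note that $h$ increases to $1$ on $(0,1)$ and that $h(6/7)>4/5>91/115$. ∎

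For $p=2$, the clean-sample exponent is therefore kept when $\sigma_2^2\le\frac76\sigma_1^2$. By Theorem 3 it is lost when $\sigma_2^2\ge2\sigma_1^2$.

## 4 Numerical Illustration

The table evaluates Theorem 3 for $p=q=2$, at noise levels that appear in the experiments of [1]. No simulation is involved.

| $(\sigma_1,\sigma_2)$ | Linear prediction $1/\tau$ | Proved range for $1/\vartheta_{2,2}$ |
|---|---|---|
| $(3,5)$ | $2.78$ | $[2.79,\ 3.88]$ |
| $(5,15)$ | $9$ | $[10.11,\ 10.46]$ |
| $(3,15)$ | $25$ | $[28.37,\ 28.50]$ |

In each row, a worst-case guarantee of accuracy $\varepsilon$ at level $\sigma_1$ requires accuracy $\varepsilon^{1/\vartheta_{2,2}+o(1)}$ at level $\sigma_2$. Reaching it by estimation takes $\varepsilon^{-2/\vartheta_{2,2}+o(1)}$ privatized samples.

## 5 Conclusion

The additive comparison between two noise levels can be replaced by a dimension-free Hölder inequality, and $\vartheta_{p,q}$ is the limit of that improvement. The same quantity gives the statistical price of additional noise. Three questions remain open. For $p>1$ the exponent is characterized exactly, but our closed form is asymptotic. The endpoint $\theta=\vartheta_{p,q}$ is not decided. Finally, the lower bounds need $a<2$, so better exponents may hold for sub-Gaussian or bounded data.

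## A Additional definitions and tools

By scaling, we take $\sigma_2=1$ and $\sigma_1^2=\tau$ in all proofs. Constants $c,C$ may change from line to line. We set
$$w(y)=\frac1{1+y^2},\qquad \Gamma(s,t)=\frac{|s|^p}{(t+|s|)^{p-1}}\quad(t>0).$$
The function $\Gamma$ is $1$-Lipschitz in $s$. We use the following classical facts; see [16] for the first three.

**(P1)** (Brelot–Cartan) Let $U_k$ be subharmonic on $\mathbb H$ and locally uniformly bounded above, with $U=\limsup U_k\not\equiv-\infty$. Then the upper semicontinuous regularization $U^*\ge U$ is subharmonic. It inherits any continuous upper bound that $U$ satisfies on an open set.

**(P2)** (Segments are non-thin) A superharmonic $H$ satisfies $\liminf_{t\downarrow\tau}H(t)=H(\tau)$.

**(P3)** Let $h$ be a positive multiple of $\Re z$ or of a Green function of $\mathbb H$. If $S\ge0$ is superharmonic on $\mathbb H$ and $S\ge c$ on $\{h>1\}$, then $S\ge c\min(h,1)$. This is the extended minimum principle on $\{h<1+\epsilon\}$, with $\epsilon\downarrow0$.

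**(P4)** (Julia–Wolff) If $\Phi:\mathbb H\to\mathbb H$ is holomorphic and $\Phi(t)/t\to c$ as $t\to+\infty$, then $\Re\Phi(\xi)\ge c\,\Re\xi$.

**(P5)** (Ohsawa–Takegoshi [15]) Let $\phi$ be subharmonic on the unit disc, with $\phi(0)>-\infty$. There is a holomorphic $g$ with $g(0)=1$ and $\int|g|^2e^{-\phi}\le Ce^{-\phi(0)}$, where $C$ is absolute and the integral is with respect to area.

## B Proofs

### B.1 Proof of Theorem 1

The first lemma is a pointwise estimate. The second converts its integral into a transport cost.

**Lemma 1.** Let $0<\theta<\vartheta_{p,q}(\tau)$. Let $f$ be holomorphic on $\mathbb H$, let $\rho\ne0$ be a finite positive measure on $\mathbb R$, and let $\mathcal E>0$. Put $m(s)=\int e^{-sy^2/2}d\rho(y)$ and $\mathcal M=\mathcal E+\int w\,d\rho$. Assume that
$$|f(z)-f(\tau)|\le A(z)\,m\big(\min(r_0(z),1/\tau)\big)\qquad(z\in\mathbb H),\tag{A}$$
$$|f(z)|\le B(z,r)\Big\{\mathcal E^{1/q}\,m\Big(\frac r{\kappa_q+r}\Big)^{\kappa_q}+\mathcal E\Big\}\qquad(\Re z>1,\ 0<r<r_1(z)),\tag{B}$$
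with $A$ locally bounded and $B$ finite. Then
$$\Gamma(f(\tau),\rho_\tau(0))\le C\,\mathcal E^{p\theta/q}\mathcal M^{1-p\theta/q},$$
where $C$ depends only on $p,q,\tau,\theta,A,B$.

*Proof.* By homogeneity, take $\mathcal M=1$. Then $m(s)\le C_s$, so (A) and (B) at $z=2$ give $|f(\tau)|+\rho_\tau(0)\le C_0$. Define $L\ge0$, $n>0$ and $b$ by
$$|f(\tau)|+\rho_\tau(0)=C_0e^{-L^2/2\tau},\qquad \mathcal E=e^{-qn},\qquad b=L^2/2n .$$
For $0<s\le1/\tau$, splitting the integral at $|y|=L$ gives
$$m(s)\le e^{(1/\tau-s)L^2/2}m(1/\tau)+\sup_{|y|\ge L}(1+y^2)e^{-sy^2/2}\le C(1+L^2+1/s)e^{-sL^2/2}.\tag{2}$$

Write $\Gamma=\Gamma(f(\tau),\rho_\tau(0))$. If the lemma fails, there is a sequence of triples $(f,\rho,\mathcal E)$ along which $\Gamma e^{p\theta n}\to\infty$. Since $\Gamma\le C_0e^{-nb/\tau}$, we have $n\to\infty$ and eventually $b\le p\theta\tau$. By Proposition 1, $b\le q$, and hence $\psi_1\le1+\kappa_qq=q$. Pass to a subsequence with $b\to b_*$.

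Inserting (2) into (A) and (B) gives, on their respective ranges,
$$|f(z)|\le C(z)(1+n)e^{-n\psi_0(r_0(z))},\qquad |f(z)|\le C(z,r)(1+n)e^{-n\psi_1(r)},$$
with $C(z)$ locally bounded. Let $U=n^{-1}\log|f|$. We have
$$\Gamma=C_0^{1-p}\exp\{np\,(U(\tau)+\kappa_pb/\tau)\},$$
so eventually $U(\tau)+\kappa_pb/\tau\ge-\theta$. Apply (P1) and let $r\uparrow r_1(z)$. The pair $(b_*,-(\limsup U)^*)$ is admissible with cost at most $\theta$, a contradiction. ∎

For $\mu,\nu\in\mathcal P_p(\mathbb R)$, let $F(x)=(\mu-\nu)((-\infty,x])$, $\rho=\mu+\nu$, and
$$I=\int\Gamma(F_\tau(x),\rho_\tau(x))\,dx .$$

**Lemma 2.** For every $0<\delta\le1/2$,
$$W_p(\mu_\tau,\nu_\tau)\le W_p(\mu_1,\nu_1)+C_p\log^2(1/\delta)\,(I^{1/p}+\delta).$$

*Proof.* Write $Q$ for quantile functions and $D^t=Q_{\nu_t}-Q_{\mu_t}$, so that $W_p(\mu_t,\nu_t)=\|D^t\|_{L^p(0,1)}$. We first show that
$$h^p\,\big|\{|D^\tau|>h\}\big|\le C_pI\qquad(0<h\le1).\tag{3}$$

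Partition $\mathbb R$ into intervals of length $h/2$. For one such interval $T$, consider the $s$ such that $D^\tau(s)>h$ and $Q_{\mu_\tau}(s)$ lies in the interval preceding $T$. Let $\ell$ be their measure, and suppose $\ell>0$. For each such $s$ and each $x\in T$,
$$\nu_\tau((-\infty,x])\le s\le\mu_\tau((-\infty,x]).$$
Thus $F_\tau\ge\ell$ on $T$. Fixing one $s$, we also see that $F_\tau(x)$ dominates both $\mu_\tau((-\infty,x])-s$ and $s-\nu_\tau((-\infty,x])$.

Let $p>1$ and $p'=1/\kappa_p$. Using these two quantities as variables of integration gives
$$\int_T\frac{\rho_\tau+F_\tau}{F_\tau^{p'}}\le2\int_0^\infty\max(\ell,v)^{-p'}dv+\ell^{1-p'}=(2p+1)\ell^{1-p'}.$$
Hölder's inequality for $h/2=\int_T1$ then yields
$$\ell\,(h/2)^p\le(2p+1)^{p-1}\int_T\Gamma(F_\tau,\rho_\tau).$$
For $p=1$ this is immediate from $F_\tau\ge\ell$. Summing over $T$ and exchanging $\mu$ and $\nu$ proves (3).

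Put $\Lambda=\log(1/\delta)$. Integrating (3) over $\delta\le h\le1$ against $p\,dh/h$ gives $\|\min(|D^\tau|,1)\|_p^p\le\delta^p+C_p\Lambda I$. Next,
$$|D^\tau|\le|D^1|+2\Lambda\min(|D^\tau|,1)+(|Q_{\mu_\tau}-Q_{\mu_1}|-\Lambda)_++(|Q_{\nu_\tau}-Q_{\nu_1}|-\Lambda)_+ .$$
The quantile coupling is optimal for every convex function of $x-y$. Hence each of the last two terms has $L^p$ norm at most $\|(|Z|-\Lambda)_+\|_p\le C_p\delta$, where $Z$ is standard normal. ∎

**Dimension one.** Let $\delta=W_q(\mu_1,\nu_1)$. If $\delta=0$, then $\mu=\nu$. If $\delta>1/2$, use $W_p(\mu_\tau,\nu_\tau)\le W_p(\mu_1,\nu_1)+2\|Z\|_p$; when $p>q$, this is bounded on $\mathcal C$. So assume $0<\delta\le1/2$.

Let $(X,Y)$ be the quantile coupling of $\mu_1$ and $\nu_1$, and set
$$\mathcal E(x)=\mathbf E\Big[|Y-X|^{q-1}\Big|\int_X^Yw(y-x)\,dy\Big|\Big],\qquad\mathcal M=\mathcal E+w*\rho .$$
Then $\int\mathcal E=\pi\delta^q$ and $\int\mathcal M\le3\pi$. We check the hypotheses of Lemma 1 for $f(z)=F_z(x)$, with functions $A,B$ independent of $x,\mu,\nu$. By translation, take $x=0$.

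For (A), write
$$f(z)-f(\tau)=\int\Big(\int_y^\infty(\varphi_z-\varphi_\tau)\Big)d(\mu-\nu)(y).$$
The function $\varphi_z-\varphi_\tau$ is even and has integral zero. The inner integral is therefore at most $\int_{|y|}^\infty(|\varphi_z|+\varphi_\tau)\le A(z)e^{-\min(r_0(z),1/\tau)y^2/2}$ in modulus.

For (B), write $f(z)=\mathbf E\int_X^Y\varphi_{z-1}$. Let $\Xi=|Y-X|^{q-1}|\int_X^Yw|$, whose mean is $\mathcal E(0)$. We have $|\varphi_{z-1}(y)|=C(z)e^{-r_1(z)y^2/2}$, and $w$ varies by a bounded factor on unit intervals. Hence, for $r<r_1(z)$,
$$\Big|\int_X^Y\varphi_{z-1}\Big|\le C(z,r)\begin{cases}\Xi^{1/q}e^{-rX^2/2},&|Y-X|\le1,\\ \Xi,&|Y-X|>1.\end{cases}$$
For $q=1$ this gives (B) directly. For $q>1$, use Hölder's inequality and, with $c=r/\kappa_q$,
$$\int e^{-cy^2/2}d\rho_1(y)=(1+c)^{-1/2}\,m\Big(\frac c{1+c}\Big).\tag{4}$$

Since $p\theta/q<1$, Lemma 1 and Hölder's inequality give $I\le C\delta^{p\theta}$. If $p\le q$, then $W_p(\mu_1,\nu_1)\le\delta$. If $p>q$, define $k$ by $1/p=\theta/q+(1-\theta)/k$. On $\mathcal C$ we then have $W_p(\mu_1,\nu_1)\le\delta^\theta\|Y-X\|_k^{1-\theta}\le C\delta^\theta$. Lemma 2 now gives $W_p(\mu_\tau,\nu_\tau)\le C\delta^\theta\log^2(1/\delta)$. Starting from a slightly larger $\theta$ removes the logarithm.

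**Dimension $d$.** Apply the one-dimensional bound to every projection and take the $L^p(u_d)$ norm. Jensen's inequality handles the term $\delta^\theta$, because $p\theta\le q$. It also handles the linear term, which is needed only when $p\le q$. ∎

### B.2 Proof of Theorem 2

We first turn an admissible pair into a solution of the heat equation.

**Lemma 3.** Let $(b,H)$ be admissible with $H(\tau)<\infty$. For $n\ge3$, put $L=\sqrt{2nb}$ and $V(x)=(L^2-x^2)_+/2\tau$. There is a real, locally Lipschitz function $F$ with $F_\tau(0)=ce^{-nH(\tau)}$ such that, for $x\ne0$,
$$|F|+|F'|\le Cn(1+x^2)^2e^{-V(x)},\qquad |F_1|+|F_1'|\le Cn(1+x^2)^2e^{-n-\kappa_q(L-|x|)_+^2/2}.$$
The constants $c,C>0$ do not depend on $n$.

*Proof.* Transfer (P5) to $\mathbb H$ by the map $(z-\tau)/(z+\tau)$, with weight $\phi=-2nH$. Multiply the resulting function by the derivative of this map and normalize. We obtain a holomorphic $g$ with
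$$g(\tau)=e^{-nH(\tau)},\qquad\int_{\mathbb H}|g|^2e^{2nH}\le C.$$

Fix $j\in\{0,1\}$ and $z$ with $\Re z>j$. On the disc with center $z$ and radius $(\Re z-j)/2n$, we have $r_j\ge(1-2/n)r_j(z)$. The function $\psi_j$ is non-negative, non-decreasing, concave and bounded. So $H\ge\psi_j(r_j(z))-C/n$ on this disc, and the mean value inequality gives
$$|g(z)|\le Cn(\Re z-j)^{-1}e^{-n\psi_j(r_j(z))}.$$

Let $f(z)=g(z)\,[z(1-z)/(1+z)^2]^5$. The bracket has modulus at most $\min(1,|z-j|)$. For $\Re\zeta=r>0$, it follows that
$$|f(j+1/\zeta)|\le Cn\,r^{-1}|\zeta|^2\min(1,|\zeta|^{-5})\,e^{-n\psi_j(r)}.$$
We may therefore invert Laplace transforms in the variable $x^2/2$. Set
$$F^{(j)}(x)=\frac{|x|}{4\pi i}\int_{\Re\zeta=r}\sqrt{2\pi/\zeta}\;f(j+1/\zeta)\,e^{\zeta x^2/2}\,d\zeta .$$
This does not depend on $r>0$, and it satisfies $(F^{(j)}*\varphi_t)(0)=f(j+t)$ for all $t>0$. Moreover,
$$|F^{(j)}(x)|+|(F^{(j)})'(x)|\le Cn(1+x^2)\,r^{-1}e^{rx^2/2-n\psi_j(r)}.$$

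For $j=0$, take $r=1/\tau$ if $|x|\le L$, and $r=w(x)$ otherwise. For $j=1$, take $r=\kappa_q(L/|x|-1)_++w(x)$. These choices give the two stated bounds, for $F^{(0)}$ and $F^{(1)}$ respectively.

Finally, $F^{(0)}*\varphi_1$ and $F^{(1)}$ are even, continuous and of polynomial growth. They have the same integral against every $\varphi_t$, so they coincide by uniqueness of Laplace transforms. Since $f(\tau)=ce^{-nH(\tau)}$ is real, $F=\Re F^{(0)}$ has the required properties. ∎

**The measures.** Choose an admissible pair with cost below $\theta$. It remains admissible when $\tau$ increases. By (P2), there is $\tau'\in(\tau,1)$ with
$$J:=H(\tau')-\kappa_pb/\tau'<\theta.$$
Apply Lemma 3 with $\tau'$ in place of $\tau$. Below, $\lesssim$ hides a factor $e^{o(n)}$ that is uniform in $x$.

Let $\epsilon=1/\log n$ and $\tilde F(x)=e^{-\epsilon x^2/2}F(x)$. Let $\beta$ be the probability density proportional to $e^{-\epsilon x^2/8-V(x)}$. Its normalizing constant is $e^{o(n)}$, so $|\tilde F'|\lesssim\beta$. With $R=\sqrt n\log n$, the condition $a<2$ gives
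$$M_n:=\int\exp((|x-R|/K)^a)\beta(x)\,dx\lesssim1 .$$
Choose $\eta=e^{-o(n)}$ such that $\eta|\tilde F'|\le\beta/2$ and $2\eta M_n\le1$, and define
$$\alpha^\pm=(1-\eta)\delta_R+\eta(\beta\pm\eta\tilde F')\,dx .$$
These are probability measures whose distribution functions differ by $2\eta^2\tilde F$. Their translates by $-R$ belong to $\mathcal C$. Completing the square gives
$$\tilde F_t(x)=(1+\epsilon t)^{-1/2}\,e^{-\frac{\epsilon x^2}{2(1+\epsilon t)}}\,F_{t/(1+\epsilon t)}\Big(\frac x{1+\epsilon t}\Big).\tag{5}$$

**The high noise level.** Take $t=1/(1-\epsilon)$. By (5) and Lemma 3,
$$|\tilde F_t|+|\tilde F_t'|\lesssim e^{-n-\epsilon x^2/4-\kappa_q(L-|x|)_+^2/2}.$$
For $x\ge0$, restrict the convolution defining $\beta_t(x)$ to the unit interval starting at $\max(L,x)$. By symmetry this gives, for all $x$,
$$\beta_t(x)\gtrsim e^{-\epsilon x^2/4-(L-|x|)_+^2/2}.$$
Since $q\kappa_q=q-1$, we obtain
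$$\int(|\tilde F_t|+|\tilde F_t'|)^q\,\beta_t^{1-q}\lesssim e^{-qn}.\tag{6}$$

As in [17], interpolate linearly between $\alpha_t^+$ and $\alpha_t^-$. The density stays above $\eta\beta_t/2$, and each quantile moves at speed $2\eta^2|\tilde F_t|$ divided by the density. Minkowski's inequality and (6) give $W_q(\alpha^+_t,\alpha^-_t)\lesssim e^{-n}$. For $q=2$, (6) also gives $\chi^2(\alpha_t^+\|\alpha_t^-)\lesssim e^{-2n}$.

**The low noise level.** Define $h$ by $\tau'+h=\tau'/(1-\epsilon\tau')$, so that $h\asymp\epsilon$. Let $(X,Y)$ be an optimal coupling for $W=W_p(\alpha^+_{\tau'},\alpha^-_{\tau'})$. By (5),
$$e^{-nH(\tau')}\lesssim2\eta^2\tilde F_{\tau'+h}(0)=\mathbf E\int_X^Y\varphi_h\le C\,\mathbf E\big[|Y-X|\varphi_{2h}(X)\big]+\mathbf P(|Y-X|>\sqrt h).$$
By the inequalities of Hölder and Markov, the right side is $\lesssim W\alpha^+_{\tau'+2h}(0)^{\kappa_p}+W^p$.

For $s\ge\tau'$ we have $V(y)+y^2/2s\ge L^2/2s$. Together with $R^2/n\to\infty$, this gives $\alpha^+_{\tau'+2h}(0)\lesssim e^{-nb/\tau'}$. By (1), it follows that
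$$W\gtrsim\min\big(e^{-nJ},e^{-nH(\tau')/p}\big)=e^{-nJ}.$$

**Slicing.** Fix $\lambda\in(0,1)$ with $\lambda^4\tau'\ge\tau$. Let $\mu,\nu\in\mathcal C$ be the images of $\alpha^\pm$ under $x\mapsto\lambda(x-R)\mathbf e_1$. In direction $\mathbf u$, put $s=\lambda|\mathbf u^\top\mathbf e_1|$. The projected distance at variance $v$ is $s$ times the distance between $\alpha^+_{v/s^2}$ and $\alpha^-_{v/s^2}$.

For $v=1$ and large $n$, we have $v/s^2\ge\lambda^{-2}\ge t$ in every direction. Monotonicity in the noise gives the upper bound. For $v=\tau$, we have $v/s^2\le\tau'$ whenever $|\mathbf u^\top\mathbf e_1|\ge\lambda$. These directions have fixed positive measure and $J<\theta$, which gives the lower bound. Finally, the $d$-dimensional $\chi^2$ divergence equals that between $\alpha^+_{1/\lambda^2}$ and $\alpha^-_{1/\lambda^2}$, which is $\lesssim e^{-2n}$ by data processing. ∎

### B.3 Proof of Theorem 3

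Proposition 1 covers $p=1$. Let $p>1$ and $v_*=\tan(\pi\kappa_p/2)=\cot(\pi/2p)$, so that $\gamma_p=1/p+2v_*/\pi$.

**Lower bound on the exponent.** For $\xi\in\mathbb H$, put
$$k(\xi)=\frac2\pi\arctan\frac{v_*}\xi,\qquad\Phi(\xi)=\frac{\tau}{k(\xi)+1/(p\xi)} .$$
We have $0<\Re k<1$, so $\Phi$ maps $\mathbb H$ into itself. Also $k(1)=\kappa_p$, $\Phi(1)=\tau$, and $\Phi(t)/t\to\tau/\gamma_p$. By (P4), $\Re\Phi(\xi)\ge(\tau/\gamma_p)\Re\xi$. At $\xi=1$ this shows $\gamma_p\ge1$.

Let $(b,H)$ be admissible with finite cost $J$. The function
$$S=H\circ\Phi-(b/\tau)\Re k$$
is superharmonic, and $S(1)=J$. Since $\Re k\le\min(1,\tau\Re(1/\Phi))$, the first obstacle gives $S\ge0$. If $\Re\xi>\gamma_p/\tau$, then $\Re\Phi>1$. There $H\circ\Phi\ge1$ and $\Re k\le\tau$, so $S\ge1-b$. By (P3) and (1),
$$J\ge(1-b)\tau/\gamma_p\ge(1-p\tau J)\tau/\gamma_p .$$
This rearranges to $1/J\le\gamma_p/\tau+p\tau$.

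**Upper bound on the exponent.** Let $v>0$ and $g=1+\frac2\pi(v-\arctan v)$, and suppose that $g^2>\kappa_q\tau^2v^2$. We claim that
$$\vartheta_{p,q}(\tau)\le\tau\,\frac{g+v^2(\frac2\pi\arctan v-\kappa_p)}{g^2-\kappa_q\tau^2v^2}.\tag{7}$$

Choose $y>0$ with $y^2(g^2-\kappa_q\tau^2v^2)=2\tau^2$. Put $L=vy$, $b=L^2/2$ and $\omega=yg/\tau$, so that $\omega^2/2=1+\kappa_qb$. With $V(x)=(L^2-x^2)_+/2\tau$, define for $\Im\xi>0$
$$\mathcal V(\xi)=\frac i\pi\int\frac{V(t)}{\xi-t}\,dt,\qquad\Theta(z,\xi)=i\omega\xi-\mathcal V(\xi)-\frac{\xi^2}{2z}.$$
The real part of $\mathcal V$ is the Poisson integral of $V$, hence non-negative. Since $V$ is Lipschitz with compact support, $\mathcal V$ extends continuously to $\mathbb R$. Consider the holomorphic functions
$$f_n(z)=\int_{\mathbb R}e^{n\Theta(z,x)}dx,\qquad z\in\mathbb H.$$
We estimate them on three horizontal contours.

- *On the real axis.* Since $\min_x(V(x)+rx^2/2)=\psi_0(r)$, we get $|f_n(z)|\le Cr_0(z)^{-1/2}e^{-(n-1)\psi_0(r_0(z))}$.

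- *On $\Im\xi=\omega$.* The maximum of $\Re(-\xi^2/2z)$ on this line is $\omega^2/(2\Re z)$. For $\Re z>1$ we get $|f_n(z)|\le C(z)e^{-n\omega^2/2}$, and $\omega^2/2\ge\psi_1$.

- *On $\Im\xi=y$, with $z=\tau$.* Direct integration gives
$$\mathcal V(is)=\frac1{\pi\tau}\big[(L^2+s^2)\arctan(L/s)-Ls\big].$$
The choice of $\omega$ then yields
$$\partial_\xi\Theta(\tau,iy)=0,\qquad-\Theta(\tau,iy)=\frac{y^2}{2\tau}\Big(g+\frac2\pi v^2\arctan v\Big).$$
The distribution $V''+1/\tau$ is a nonzero positive measure. Hence $x\mapsto\Re\Theta(\tau,x+iy)$ has negative second derivative, and its unique maximum is at $0$. The saddle point method gives $n^{-1}\log|f_n(\tau)|\to\Theta(\tau,iy)$.

By (P1), the function $H=-(\limsup n^{-1}\log|f_n|)^*$ makes $(b,H)$ admissible, with $H(\tau)\le-\Theta(\tau,iy)$. This proves (7).

At $v=v_*$ we have $g=\gamma_p$, and (7) reads
$$1/\vartheta_{p,q}(\tau)\ge\gamma_p/\tau-\kappa_q\tau v_*^2/\gamma_p .$$
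This also holds, trivially, when the denominator in (7) is not positive. Since $v_*^2/\gamma_p\le\pi v_*/2\le p$, the stated bound follows.

As $v\to0$, the right side of (7) equals $\tau\{1-(\kappa_p-\kappa_q\tau^2)v^2+O(v^3)\}$. This gives the strict inequality when $q\le p$. ∎

### B.4 Proof of Theorem 4

**Lower bound.** We use Le Cam's two-point method [19, Chapter 2]. If two laws for one observation are within $1/N$ in $\chi^2$ divergence, the minimax risk is at least a constant times the distance between the two parameters.

For $\theta>\vartheta_{p,2}(\tau)$ and $\epsilon>0$, apply Theorem 2 with $q=2$ and $n=(\frac12+\epsilon)\log N$. This gives $\mathfrak R_N\ge cN^{-\theta(1/2+\epsilon)}$.

For the other term, put
$$L=\sqrt{2\log N},\qquad\eta=\tfrac12\exp(-(6L/K)^a)=N^{-o(1)},\qquad s=\tfrac1{10}\sqrt{\eta/N}.$$
Consider the two laws with mass $\eta\pm s$ at $6L\mathbf e_1$ and the remaining mass at $0$. For large $N$ they belong to $\mathcal C$, and their $\chi^2$ divergence is at most $1/N$ even before noise is added. If $\mathbf u^\top\mathbf e_1\ge1/2$, any coupling $(X,Y)$ of their smoothed projections satisfies
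$$\mathbf P(X-Y>L)\ge\mathbf P(X>2L)-\mathbf P(Y>L)\ge2s-2/N\ge s.$$
Their $G_{\sigma_1}SW_p$ distance is therefore at least $cs^{1/p}=N^{-1/(2p)-o(1)}$.

**A modulus of continuity.** Fix $0<\theta<\min\{1/p,\vartheta_{p,2}(\tau)\}$, and let $\mathsf h^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$ for densities $g,g'$. We claim that one-dimensional laws $\mu,\nu\in\mathcal C$ satisfy
$$W_p(\mu_\tau,\nu_\tau)\le C\,\mathsf h(\mu_1,\nu_1)^\theta.\tag{8}$$

Use the notation $F,\rho,I$ of Section B.1. Let $\Delta=(\mu_1-\nu_1)^2/\rho_1$ and $\delta^2=\int\Delta\le2\mathsf h^2(\mu_1,\nu_1)$. We may assume $0<\delta\le1/2$. By [18, Theorem 6.15] and Cauchy–Schwarz,
$$W_k^k(\mu_1,\nu_1)\le C\int|y|^k|\mu_1-\nu_1|\le C\delta\qquad(k=1,p).$$

Apply Lemma 1 with $q=2$, $f(z)=F_z(x)-F_1(x)$ and $\mathcal E=(w*\Delta)(x)$. Hypothesis (A) is unchanged, as it involves only differences. For (B), at $x=0$,
$$|f(z)|\le\int\Big(\int_{|y|}^\infty|\varphi_{z-1}|\Big)|\mu_1-\nu_1|(y)\,dy\le C(z,r)\,\mathcal E^{1/2}\Big(\int e^{-ry^2}d\rho_1\Big)^{1/2},$$
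and (4) applies with $c=2r$. Since $\Gamma$ is $1$-Lipschitz and $\int|F_1|=W_1(\mu_1,\nu_1)$, we get $I\le C\delta^{p\theta}+C\delta$. Lemma 2, used with a slightly larger $\theta$, proves (8).

**Stability in $\tau$.** The function $\vartheta_{p,q}$ is lower semicontinuous. Indeed, let $\tau_k\to\tau$, and let $(b_k,H_k)$ be admissible for $\tau_k$ with cost at most $\theta'$. By (1), a subsequence of $(b_k)$ converges. Applying (P1) to $-H_k(\tau_kz/\tau)$ gives an admissible pair for $\tau$ with cost at most $\theta'$.

We can therefore fix $\epsilon>0$ with $\theta<\vartheta_{p,2}(\tau/(1+\epsilon))$. After rescaling, (8) holds with variance $1+\epsilon$ on its right side.

**The estimator.** Let $\hat g^{\mathbf u}=N^{-1}\sum_i\varphi_\epsilon(\cdot-\mathbf u^\top Y_i)$. Its mean is $g^{\mathbf u}=(\mathcal R_{\mathbf u}\mu)_{1+\epsilon}$, and its pointwise variance is at most $Cg^{\mathbf u}/N$. The density $g^{\mathbf u}$ has mass at most $1/N$ outside $\{|x|\le C(\log N)^{1/a}\}$. Hence, uniformly in $\mathbf u$ and $d$,
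$$\mathbf E\,\mathsf h^2(\hat g^{\mathbf u},g^{\mathbf u})\le\int\min(C/N,\,2g^{\mathbf u})\le CN^{-1}(\log N)^{1/a}.$$

Let $\hat\mu$ minimize
$$\nu\mapsto\int\mathsf h^2\big(\hat g^{\mathbf u},(\mathcal R_{\mathbf u}\nu)_{1+\epsilon}\big)\,du_d(\mathbf u)$$
within $1/N$, over a countable weakly dense subset of $\mathcal C$. The triangle inequality gives
$$\mathbf E\int\mathsf h^2\big((\mathcal R_{\mathbf u}\hat\mu)_{1+\epsilon},(\mathcal R_{\mathbf u}\mu)_{1+\epsilon}\big)\,du_d(\mathbf u)\le CN^{-1}(\log N)^{1/a}.$$
Apply (8) in each direction, and then Jensen's inequality, using $p\theta<1$. We obtain
$$\mathbf E\,G_{\sigma_1}SW_p(\hat\mu,\mu)\le C\big(N^{-1}(\log N)^{1/a}\big)^{\theta/2},$$
with $C$ independent of $d$. Letting $\theta$ increase to $\min\{1/p,\vartheta_{p,2}(\tau)\}$ completes the proof. ∎
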